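\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}

\title[Weak phase retrieval with $2n-2$ vectors or projections]{A complete classification of weak phase retrievable frames with $2n-2$ vectors, and weak phase retrieval by $2n-2$ projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 15A63}
\keywords{Real Hilbert frames, Full spark, Phase retrieval, Weak phase retrieval, Projections}

\begin{abstract}
Weak phase retrieval in $\RR^n$ is known to require at least $2n-2$ vectors. We find all frames which attain this bound, and we answer two problems of Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby. We prove: (1) Four vectors do weak phase retrieval in $\RR^3$ exactly when, up to scaling and permutations, they are $(a,b,\pm c)$, $(a,-b,\pm d)$ with $abcd\ne0$; (2) For $n\ge4$ no family of $2n-2$ vectors does weak phase retrieval in $\RR^n$, so the minimal number is $2n-1$, the same as for phase retrieval; (3) In every dimension $n\ge2$ there are $2n-2$ projections of rank at most two which do weak phase retrieval; (4) For $n=2^k+1$ no family of $2n-3$ projections, of any ranks, does weak phase retrieval.
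\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval for Hilbert space frames goes back to Balan, Casazza and Edidin \cite{BCE}, who showed that $2n-1$ is the least number of intensity measurements which can determine every vector of $\RR^n$ up to sign. Weak phase retrieval, introduced in \cite{BCNT}, asks only for the relative signs of the coordinates. It was shown in \cite{BCGJT} that this still takes at least $2n-2$ vectors, and examples with $2n-2$ vectors were proposed there for $n=2,3,4$.

The closest work to ours is that of Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby \cite{ACRHD}. They listed the pairs of vectors doing weak phase retrieval in $\RR^2$. For $2n-2$ vectors in $\RR^n$ they characterized weak phase retrieval by the form of the pairs of signals which have equal measurements. Casazza and Akrami \cite{CA} corrected this characterization, extended it to any number of vectors, and showed that a weak phase retrievable frame with $2n-2$ vectors contains no canonical basis vector. The effect of invertible operators is studied in \cite{AAK}. These results do not say which frames satisfy the characterization when $n\ge3$, or whether any do when $n$ is large. Problem 9.2 of \cite{ACRHD} asks for a proof that such frames exist for every $n\ge5$. Problem 9.3 asks whether $2n-2$, or even $2n-3$, subspaces can do weak phase retrieval.

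We replace the characterization by an explicit list in every dimension (Theorem \ref{main}). The list is empty for all $n\ge4$. So Problem 9.2 has a negative answer, and the example in $\RR^4$ from \cite{BCGJT} does not do weak phase retrieval. For subspaces the outcome is different. We show that $2n-2$ subspaces suffice in every dimension, and that this number is exact for $n=2^k+1$. In these dimensions phase retrieval is known to need $2n-1$ subspaces \cite{Ed,Xu}.

Section 2 collects the definitions and the known results we use. Section 3 states the classification and sets up its proof. We prove it for $n=2,3$ in Section 4, for $n=4$ in Section 5, and for $n\ge5$ in Section 6. Projections are treated in Section 7, and Section 8 lists some remaining questions.

\section{Preliminaries}

Throughout, $n\ge2$, $[m]=\{1,\dots,m\}$, and $\{e_k\}_{k=1}^n$ is the canonical basis of $\RR^n$. The $k$th coordinate of $x$ is $x(k)$. We write $x\circ y$ for the coordinatewise product of two vectors and $x^2$ for $x\circ x$. For index sets, $S+c$ means $S\cup\{c\}$ and $S-c$ means $S\setminus\{c\}$. A plane is a two-dimensional linear subspace.

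\begin{definition}
A family $\{\phi_i\}_{i=1}^m$ in $\RR^n$ is a \textbf{frame} if it spans $\RR^n$. A frame is \textbf{full spark} if any $n$ of its vectors are linearly independent.
\end{definition}

\begin{definition}
Vectors $x,y\in\RR^n$ \textbf{weakly have the same phase} if the coordinates of $x\circ y$ are all nonnegative or all nonpositive.
\end{definition}

\begin{definition}
Let $P_i$ be the orthogonal projection onto a subspace $W_i$ of $\RR^n$, for $i\in[m]$. The projections, or the subspaces, do \textbf{phase retrieval} if
\[
\|P_ix\|=\|P_iy\|\quad\text{for all }i\in[m]
\]
implies $x=\pm y$. They do \textbf{weak phase retrieval} if it implies that $x$ and $y$ weakly have the same phase. For a family of vectors $\{\phi_i\}_{i=1}^m$ the same terms refer to the subspaces $\RR\phi_i$, that is, to the measurements $|\langle x,\phi_i\rangle|$.
\end{definition}

We use two known theorems.

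\begin{theorem}[\cite{BCE}]\label{bce}
Every full spark frame of $2n-1$ vectors in $\RR^n$ does phase retrieval.
\end{theorem}

\begin{theorem}[{\cite[Theorems 3.7 and 3.8]{BCGJT}}]\label{spark}
If $\{\phi_i\}_{i=1}^m$ does weak phase retrieval in $\RR^n$, then $m\ge2n-2$. If moreover $m=2n-2$, then it is a full spark frame.
\end{theorem}

For vectors, the next lemma restates the disjoint support criterion of \cite[Corollary 3.5]{BCGJT}, \cite[Section 7]{ACRHD} and \cite{CA}. The polarization identity used in \cite{Ed} carries it over to projections.

\begin{lemma}\label{criterion}
Projections $\{P_i\}_{i=1}^m$ do weak phase retrieval if and only if $u^2=v^2$ for all unit vectors $u,v$ which satisfy $\langle P_iu,v\rangle=0$ for every $i\in[m]$.
\end{lemma}

\begin{proof}
For all $x,y\in\RR^n$,
\[
\|P_ix\|^2-\|P_iy\|^2=\langle P_i(x+y),x-y\rangle,\qquad 4\,x\circ y=(x+y)^2-(x-y)^2 .
\]
Assume weak phase retrieval and let $u,v$ be as in the statement. Then $x=u+v$ and $y=u-v$ have equal measurements. So the coordinates of $x\circ y=u^2-v^2$ are all nonnegative or all nonpositive. They sum to zero, and hence $u^2=v^2$.

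Conversely, assume the condition and let $x,y$ have equal measurements. If $x=\pm y$ there is nothing to prove. Otherwise write $x+y=\alpha u$ and $x-y=\beta v$ with unit vectors $u,v$. Then $u^2=v^2$, and so $4\,x\circ y=(\alpha^2-\beta^2)u^2$.
\end{proof}

\section{Weak Phase Retrieval by $2n-2$ Vectors}

Weak phase retrieval is unaffected by reordering the vectors, multiplying them by nonzero scalars, or permuting the coordinates of $\RR^n$. We call two families \emph{equivalent} if they differ by these operations. Our main result is the following.

\begin{theorem}\label{main}
A family of $2n-2$ vectors does weak phase retrieval in $\RR^n$ if and only if one of the following holds:
\begin{enumerate}
\item $n=2$ and the family is equivalent to $(a,b),\ (a,-b)$ with $ab\ne0$.
\item $n=3$ and the family is equivalent to
\[
(a,b,c),\quad(a,b,-c),\quad(a,-b,d),\quad(a,-b,-d)\qquad\text{with }abcd\ne0 .
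\]
\end{enumerate}
In particular, there is no such family when $n\ge4$.
\end{theorem}

Together with Theorems \ref{bce} and \ref{spark}, this determines the minimal number of vectors.

\begin{corollary}\label{minimal}
The least number of vectors doing weak phase retrieval in $\RR^n$ is $2n-2$ for $n=2,3$ and $2n-1$ for $n\ge4$.
\end{corollary}

With $2n-1$ vectors, weak phase retrieval is still strictly weaker than phase retrieval.

\begin{example}\label{extra}
Let $u=e_1+e_2$ and $v=e_1-e_2$. Choose $n$ vectors in $u^\perp$ and $n-1$ vectors in $v^\perp$ so that every set of $n$ of them, other than the first group, is independent. A generic choice works, because for $1\le j\le n-1$ there is a basis of $\RR^n$ with $j$ vectors in $u^\perp$ and $n-j$ vectors in $v^\perp$. The two groups then span $u^\perp$ and $v^\perp$.

Suppose $u',v'\ne0$ and each of the $2n-1$ vectors is orthogonal to $u'$ or to $v'$. One of the two, say $u'$, is orthogonal to at least $n$ of the vectors, and hence to exactly the first group. So $u'\in\RR u$ and $v'\in\RR v$, and Lemma \ref{criterion} gives weak phase retrieval. Phase retrieval fails, since $e_1$ and $e_2$ have equal measurements.
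\end{example}

Theorem \ref{main} is the union of Propositions \ref{low}, \ref{four}, \ref{six} and \ref{five} below. We now fix the notation for their proofs. By Theorem \ref{spark} we need only consider full spark frames $\Phi=\{\phi_i\}_{i=1}^{2n-2}$. For $S\subset[2n-2]$ with $|S|\le n-1$, put
\[
E_S=\{\phi_i:i\in S\}^\perp,\qquad\text{so that }\dim E_S=n-|S| .
\]
For $|I|=n-1$, let $u_I$ be a unit vector spanning $E_I$. By full spark,
\begin{equation}\label{incidence}
\langle u_I,\phi_i\rangle=0\iff i\in I .
\end{equation}
In particular, no two of the $u_I$ are parallel. A nonzero vector is orthogonal to at most $n-1$ of the $\phi_i$, so the pairs in Lemma \ref{criterion} are exactly the pairs $(\pm u_I,\pm u_{I^c})$. Therefore a full spark frame $\Phi$ does weak phase retrieval if and only if
\begin{equation}\label{W}
u_I^2=u_{I^c}^2\qquad\text{for every }I\subset[2n-2]\text{ with }|I|=n-1 .
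\end{equation}
\emph{In all lemmas of Sections 3 to 6, $\Phi$ is a full spark frame of $2n-2$ vectors which satisfies \eqref{W}, and $n\ge3$.}

The first lemma extends \cite[Theorem 5]{CA}, which says that no $e_k$ belongs to $\Phi$.

\begin{lemma}\label{coordinate}
If $|S|=n-2$, then no $e_k$ lies in $\spn\{\phi_i\}_{i\in S}$. Equivalently, no coordinate vanishes identically on the plane $E_S$.
\end{lemma}

\begin{proof}
Suppose the $k$th coordinate vanishes on $E_S$, and let $C=S^c$. For each $c\in C$ we have $u_{S+c}(k)=0$, and so $u_{C-c}(k)=0$ by \eqref{W}. But by \eqref{incidence} the vectors $\{u_{C-c}\}_{c\in C}$ are, up to nonzero scalars, the dual basis of $\{\phi_c\}_{c\in C}$. They cannot all lie in $e_k^\perp$.
\end{proof}

In dimensions three and four we work with the space
\[
K=\{M\in\RR^{n\times n}:M=M^T,\ \langle M\phi_i,\phi_i\rangle=0\text{ for all }i\}.
\]
A \emph{partition} will mean an unordered pair $\{I,I^c\}$ with $|I|=n-1$. Its matrix is
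\[
M_I=u_Iu_{I^c}^T+u_{I^c}u_I^T .
\]
We say that the partition \emph{links} two distinct coordinates $j,k\in[n]$ if the entry $M_I(j,k)$ is nonzero. A pair of coordinates is \emph{active} if some partition links it.

\begin{lemma}\label{links}
The following hold.
\begin{enumerate}
\item $\dim K=\frac{n(n+1)}2-(2n-2)$.
\item $\langle M_I\phi_a,\phi_b\rangle\ne0$ if and only if $a$ and $b$ lie on different sides of the partition. In particular $0\ne M_I\in K$.
\item If $j,k,l$ are distinct and a partition links $\{j,k\}$ and $\{k,l\}$, then it links $\{j,l\}$. No partition links all pairs. Hence a partition links at most one pair if $n=3$, and at most three pairs if $n=4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given $i$, choose sets $I,I'$ of size $n-1$ whose union is $[2n-2]-i$. For $M=u_Iu_{I'}^T+u_{I'}u_I^T$, the number $\langle M\phi_j,\phi_j\rangle$ is nonzero exactly when $j=i$. So the $2n-2$ equations defining $K$ are independent on the symmetric matrices.

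(2) This follows directly from \eqref{incidence}.

(3) By \eqref{W} there are signs $\varepsilon_k$ with $u_{I^c}(k)=\varepsilon_ku_I(k)$. Then
\[
M_I(j,k)=(\varepsilon_j+\varepsilon_k)\,u_I(j)\,u_I(k),
\]
which gives the first claim. If all pairs were linked, all the signs would agree and $u_{I^c}$ would be parallel to $u_I$. So the linked pairs form a disjoint union of complete graphs, each on fewer than $n$ vertices. This gives the two bounds.
\end{proof}

\section{Classifying Weak Phase Retrievable Frames in $\RR^2$ and $\RR^3$}

The case $n=2$ is due to \cite[Section 4]{ACRHD}. We include its short proof because the case $n=3$ uses the same observation.

\begin{proposition}\label{low}
Theorem \ref{main} holds for $n=2$ and $n=3$.
\end{proposition}

\begin{proof}
Let $p,q\in\RR^2$ be independent. Their unit normals have equal coordinatewise squares exactly when $p^2$ and $q^2$ are proportional. Since $p$ and $q$ are not parallel, this means that $p=(a,b)$ with $ab\ne0$ and $q$ is a multiple of $(a,-b)$. By \eqref{W} this settles $n=2$.

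Let $n=3$ and assume that $\Phi$ does weak phase retrieval. There are three partitions, and $\dim K=2$. By Lemma \ref{links}(2) no two of the three matrices $M_I$ are proportional, so any two of them span $K$. An active pair is therefore linked by at least two partitions. Each partition links at most one pair, so at most one pair is active. After permuting coordinates, $\{1,3\}$ and $\{2,3\}$ are not active. With $R=\operatorname{diag}(1,1,-1)$, this says that $RM_IR=M_I$ for all $I$.

Consequently $R$ preserves the common zero set of the quadratic forms
\[
\langle M_Iz,z\rangle=2\langle z,u_I\rangle\langle z,u_{I^c}\rangle .
\]
A common zero lies in $\spn\{\phi_1,\phi_2\}$ or $\spn\{\phi_3,\phi_4\}$, and also in $\spn\{\phi_1,\phi_3\}$ or $\spn\{\phi_2,\phi_4\}$. So the common zero set is the union of the four lines $\RR\phi_i$, and $R$ permutes these lines.

If $R$ fixes the line $\RR\phi_i$, then $\phi_i\in\RR e_3$ or $\phi_i(3)=0$. Lemma \ref{coordinate} excludes the first possibility. The second holds for at most one $i$, since otherwise some $u_I$ equals $\pm e_3$ and \eqref{W} makes $u_{I^c}$ parallel to $u_I$. An involution of a four element set has an even number of fixed points, so $R$ fixes none of the lines. Thus $\Phi$ is equivalent to
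\begin{equation}\label{symmetric}
\phi_1=(p,c),\quad\phi_2=(p,-c),\quad\phi_3=(q,d),\quad\phi_4=(q,-d),
\end{equation}
where $p,q\in\RR^2$ and $cd\ne0$. Since $\Phi$ spans $\RR^3$, the vectors $p,q$ are independent.

Now consider any family \eqref{symmetric} with $p,q$ independent and $cd\ne0$. It is full spark, since any three of its vectors have $e_3$, $(p,0)$ and $(q,0)$ in their span. For $I=\{1,3\}$ and $I=\{1,4\}$ we have $u_{I^c}=\pm Ru_I$, so \eqref{W} holds for these partitions. For $I=\{1,2\}$, the vectors $u_I$ and $u_{I^c}$ are the unit normals of $p$ and $q$ in $\RR^2\times\{0\}$. By the first paragraph, \eqref{W} holds for this partition exactly when $p=(a,b)$ with $ab\ne0$ and $q$ is a multiple of $(a,-b)$. Rescaling $\phi_3$ and $\phi_4$ gives the stated form. This proves both directions.
\end{proof}

\section{Six Vectors Cannot Do Weak Phase Retrieval in $\RR^4$}

\begin{proposition}\label{four}
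No family of six vectors does weak phase retrieval in $\RR^4$.
\end{proposition}

Here there are ten partitions and $\dim K=4$. We first need a lemma.

\begin{lemma}\label{tenpoints}
Let $n=4$. A nonzero linear functional on $K$ vanishes on at most four of the ten matrices $M_I$.
\end{lemma}

\begin{proof}
Suppose $\ell\ne0$ vanishes on the matrices of five partitions, one of which is $\{I,I^c\}$. The nine other partitions are represented by the sets $I-a+b$ with $a\in I$ and $b\in I^c$. Among any four of these, two have the same $a$. So there is a set $S=I-a=\{p,q\}$, with $S^c=\{c_1,c_2,c_3,c_4\}$, such that $\ell(M_{S+c_i})=0$ for $i=1,2,3$.

For $i,j\le3$, Lemma \ref{links}(2) shows that $\langle M_{S+c_i}\phi_{c_j},\phi_{c_4}\rangle\ne0$ exactly when $i=j$. So these three matrices are independent, and they span $\ker\ell$. The functional $\ell'(M)=\langle M\phi_p,\phi_q\rangle$ vanishes on them too, and is therefore a multiple of $\ell$. But by Lemma \ref{links}(2), $\ell'$ vanishes on the matrices of exactly four partitions. This is a contradiction.
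\end{proof}

\begin{proof}[Proof of Proposition \ref{four}]
Suppose $\Phi$ does weak phase retrieval. We apply Lemma \ref{tenpoints} to the functionals $M\mapsto M(j,k)$. An active pair is linked by at least six of the ten partitions. For a pair $\{j,k\}$ which is not active, $M(j,k)=0$ for all $M\in K$.

The ten partitions make at most $30$ links in total, so not all six pairs are active. Say $\{1,2\}$ is not. If $\{1,3\}$ and $\{2,3\}$ were both active, then some partition would link both, because $6+6>10$. It would then link $\{1,2\}$. So, after exchanging the first two coordinates if necessary, $\{1,3\}$ is not active either.

Hence for every $z\in\spn\{e_2,e_3\}$ the matrix $e_1z^T+ze_1^T$ is orthogonal to $K$ in the trace inner product. This means that
\[
e_1z^T+ze_1^T=\sum_{i=1}^6c_i(z)\,\phi_i\phi_i^T
\]
for some linear functions $c_i$. Choose $z\ne0$ with $c_6(z)=0$, and let $s\le5$ be the number of nonzero coefficients. By full spark, the right side has rank $s$ if $s\le4$, and rank at least $3$ if $s=5$. The left side has rank $2$, so $s=2$. Comparing ranges, we find that $e_1$ lies in the span of two frame vectors. This contradicts Lemma \ref{coordinate}.
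\end{proof}

\begin{example}
In Section 5 of the arXiv version of \cite{BCGJT}, the vectors
\begin{gather*}
(1,1,1,-1),\quad(-1,1,1,1),\quad(1,-1,1,1),\\
(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1)
\end{gather*}
are stated to do weak phase retrieval in $\RR^4$. One can check directly that they do not. The inner products of $x=(2,5,0,1)$ with these vectors are $6,4,-2,6,-4,-2$. Those of $y=(2,1,0,-3)$ are $6,-4,-2,6,4,-2$. But $x\circ y=(4,5,0,-3)$.
\end{example}

\section{Weak Phase Retrieval Needs $2n-1$ Vectors When $n\ge5$}

Put $w_I=u_I^2$, so that \eqref{W} reads $w_I=w_{I^c}$. We will show that five of these vectors span $\RR^n$, which gives the following.

\begin{proposition}\label{six}
If $n\ge6$, no family of $2n-2$ vectors does weak phase retrieval in $\RR^n$.
\end{proposition}

For $|S|=n-2$, let
\[
F_S=\spn\{x\circ y:x,y\in E_S\}.
\]
Any three pairwise nonparallel vectors in the plane $E_S$ have the form $x,\ y,\ \alpha x+\beta y$ with $\alpha\beta\ne0$. Their squares span $\spn\{x^2,x\circ y,y^2\}=F_S$. In particular,
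\begin{equation}\label{three}
\text{any three of the vectors }w_{S+c},\ c\notin S,\text{ span }F_S .
\end{equation}

Given $I$ with $|I|=n-1$, we write $J=I^c$ and
\begin{equation}\label{array}
w_{ab}=w_{I-a+b}=w_{J-b+a}\qquad(a\in I,\ b\in J).
\end{equation}
The second equality is \eqref{W}. Thus row $a$ of the array $(w_{ab})$ lies in $F_{I-a}$, column $b$ lies in $F_{J-b}$, and all of these spaces contain $w_I=w_J$. For each $a\in I$ we also fix $t_a\in E_{I-a}$ with $\langle t_a,\phi_a\rangle=1$. Then $\{u_I,t_a\}$ is a basis of $E_{I-a}$. Taking inner products with the $\phi_a$, $a\in I$, shows that $\{u_I\}\cup\{t_a\}_{a\in I}$ is a basis of $\RR^n$.

\begin{lemma}\label{onezero}
If $n\ge4$, each $u_I$ has at most one zero coordinate.
\end{lemma}

\begin{proof}
Suppose $u_I(j)=u_I(k)=0$ with $j\ne k$. By Lemma \ref{coordinate}, $t_a(j)$ and $t_a(k)$ are nonzero. For every $x\in E_{I-a}\setminus\RR u_I$ we have $x(j)/x(k)=t_a(j)/t_a(k)$. So the ratio $w_{ab}(j)/w_{ab}(k)$ is positive and does not depend on $b$. Since also $u_J(j)=u_J(k)=0$, the same argument in $E_{J-b}$ shows that it does not depend on $a$. Call this ratio $r^2$.

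Each plane $E_{I-a}$ now lies in one of the two hyperplanes $x(j)=\pm r\,x(k)$. Since $|I|\ge3$, two of the planes, $E_{I-a}$ and $E_{I-a'}$, lie in the same one. Their sum is $E_U$, where $U=I-a-a'$. Hence the quadratic form
\[
Q(x)=x(j)^2-r^2x(k)^2
\]
vanishes at $u_L$ whenever $|L|=n-1$ and $L\supset U$. As $Q(x)$ depends only on $x^2$, \eqref{W} shows that $Q$ also vanishes at $u_L$ whenever $|L|=n-1$ and $L\subset C$, where $C=U^c$.

The set $C$ has $n+1$ elements. By full spark there is a relation $\sum_{i\in C}c_i\phi_i=0$ with all $c_i\ne0$. The map $x\mapsto(c_i\langle x,\phi_i\rangle)_{i\in C}$ identifies $\RR^n$ with the space of vectors in $\RR^C$ whose coordinates sum to zero. It sends $u_{C-p-q}$ to a nonzero multiple of $\delta_p-\delta_q$, where $\{\delta_p\}$ is the canonical basis of $\RR^C$. Fix $q\in C$. Under this identification, $Q$ vanishes on the basis $\{\delta_p-\delta_q\}_{p\ne q}$ and on all differences of these basis vectors. By polarization $Q=0$, which is false.
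\end{proof}

\begin{lemma}\label{fivespan}
Let $n\ge4$ and $|I|=n-1$. For any distinct $a,a'\in I$ and distinct $b,b'\in J$, the five vectors
\[
w_I,\quad w_{ab},\quad w_{ab'},\quad w_{a'b},\quad w_{a'b'}
\]
span $\RR^n$.
\end{lemma}

\begin{proof}
Let $G$ be their span. We apply \eqref{three} three times. First, $G$ contains $F_{I-a}$ and $F_{I-a'}$, and so it contains rows $a$ and $a'$ of the array \eqref{array}. Second, $G$ now contains $w_J$ and two entries of every column, and so it contains the whole array. Third, $G$ therefore contains $F_{I-c}$ for every $c\in I$.

In particular $G$ contains $u_I\circ u_I$ and all $u_I\circ t_c$, $c\in I$. So it contains $u_I\circ x$ for every $x\in\RR^n$, and hence every $e_k$ with $u_I(k)\ne0$. If $u_I$ has no zero coordinate we are done. Otherwise it has exactly one, say the $k$th, by Lemma \ref{onezero}. Then $G\supset e_k^\perp$, while $w_{ab}(k)\ne0$ by Lemma \ref{coordinate}. So again $G=\RR^n$.
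\end{proof}

Lemma \ref{fivespan} proves Proposition \ref{six}. In the remaining case $n=5$, the five vectors of the lemma form a basis, and this makes the array \eqref{array} rigid.

\begin{proposition}\label{five}
No family of eight vectors does weak phase retrieval in $\RR^5$.
\end{proposition}

The main step is the next lemma.

\begin{lemma}\label{haszero}
If $n=5$, every $u_I$ has a zero coordinate.
\end{lemma}

\begin{proof}
We write $[x]$ for the point of projective space defined by $x\ne0$. For a five element set $C\subset[8]$, let
\[
X_C=\big([u_{C^c+c}]\big)_{c\in C}.
\]
This is a list of five distinct points, labelled by $C$, on the projective line $\PP(E_{C^c})$. For labelled lists on two projective lines, $X\sim X'$ means that some projective isomorphism carries $X$ to $X'$ and respects the labels. Recall that such an isomorphism is determined by its values at three distinct points.

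\medskip
\noindent\textbf{Step 1: The array is a tensor product.}
Fix $I$ with $|I|=4$. Let $Z=\RR^5/\RR w_I$, and denote images in $Z$ by a bar. Put $L_a=\overline{F_{I-a}}$ for $a\in I$ and $N_b=\overline{F_{J-b}}$ for $b\in J$. By Lemma \ref{fivespan}, every $2\times2$ subarray of $(\bar w_{ab})$ is a basis of $Z$. Together with \eqref{three}, this shows that $L_a$ is a plane spanned by any two entries of row $a$, and that $N_b$ is a plane spanned by any two entries of column $b$. It also shows that any two of the $L_a$ are complementary in $Z$, as are any two of the $N_b$.

We claim that $Z$ can be identified with $\RR^2\otimes\RR^2$ in such a way that
\begin{equation}\label{tensor}
L_a=r_a\otimes\RR^2,\qquad N_b=\RR^2\otimes s_b
\end{equation}
for some nonzero $r_a,s_b\in\RR^2$. This is the classical description of the two rulings of a quadric surface, and we recall the argument. Write $I=\{a_1,a_2,a_3,a_4\}$. The plane $L_{a_3}$ is the graph of an isomorphism $\theta:L_{a_1}\to L_{a_2}$. Identify $L_{a_1}$ with $\RR^2$, and identify $\RR^2\otimes L_{a_1}$ with $Z$ by $(\alpha,\beta)\otimes s\mapsto\alpha s+\beta\theta s$. Then \eqref{tensor} holds for $a_1,a_2,a_3$, with the vectors $(1,0),(0,1),(1,1)$. The first three entries of column $b$ have the form $(1,0)\otimes s$, $(0,1)\otimes s'$, $(1,1)\otimes s''$. The third lies in the span of the first two, so $s,s',s''$ are parallel. Thus $N_b=\RR^2\otimes s_b$, and the $s_b$ are pairwise nonparallel. Three entries of row $a_4$ now have the form $\rho\otimes s_b$, $\rho'\otimes s_{b'}$, $\rho''\otimes s_{b''}$. Again the third lies in the span of the first two, so $\rho,\rho',\rho''$ are parallel. This proves the claim.

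By \eqref{tensor}, $\bar w_{ab}$ is a nonzero multiple of $r_a\otimes s_b$. For $a\in I$ define a linear map
\[
\pi_a:E_{I-a}\to L_a,\qquad\pi_a(\alpha u_I+\beta t_a)=2\alpha\,\overline{u_I\circ t_a}+\beta\,\overline{t_a^2}.
\]
It is onto, because $u_I^2$, $u_I\circ t_a$, $t_a^2$ span $F_{I-a}$. So it is an isomorphism. For $x=\alpha u_I+\beta t_a$ we have $\overline{x^2}=\beta\,\pi_a(x)$. Hence $\pi_a(u_{I-a+b})$ is a nonzero multiple of $r_a\otimes s_b$. Define $\sigma_a\in\RR^2\setminus\{0\}$ by
\begin{equation}\label{tangent}
\pi_a(u_I)=2\,\overline{u_I\circ t_a}=r_a\otimes\sigma_a .
\end{equation}
Then, with $[\sigma_a]$ carrying the label $a$,
\begin{equation}\label{rows}
X_{J+a}\sim\big(([s_b])_{b\in J},\,[\sigma_a]\big)\qquad\text{for each }a\in I .
\end{equation}
In the same way there is an isomorphism $E_{J-b}\to N_b$ which sends each $u_{J-b+a}$, $a\in I$, to a nonzero multiple of $\bar w_{ab}$. Therefore
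\begin{equation}\label{columns}
X_{I+b}\big|_I\sim([r_a])_{a\in I}\qquad\text{for each }b\in J .
\end{equation}

\medskip
\noindent\textbf{Step 2: All the lists $X_C$ come from eight points on one line.}
Step 1 applies to every $I$. So by \eqref{rows}, for every four element set $J$, the equivalence class of $X_C|_J$ is the same for all five element sets $C\supset J$. Denote a list in this class by $X_J$.

Choose distinct $\tau_1,\tau_2,\tau_3\in\PP(\RR^2)$. For $4\le i\le8$ define $\tau_i$ by $X_{\{1,2,3,i\}}\sim(\tau_1,\tau_2,\tau_3,\tau_i)$. Call a set $T$ of four or five elements \emph{matched} if $X_T\sim(\tau_i)_{i\in T}$. The four element subsets of a matched five element set are matched. Conversely, if two different four element subsets of a five element set $C$ are matched, then so is $C$. Indeed, the two projective isomorphisms $\PP(E_{C^c})\to\PP(\RR^2)$ agree at three points, and so they coincide.

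We show that every four element set $J$ is matched, by induction on the size of $\{1,2,3\}\setminus J$. If this set is empty, $J$ is matched by definition. Otherwise choose $p\in\{1,2,3\}\setminus J$ and distinct $i,i'\in J\setminus\{1,2,3\}$. The sets $J+p-i$ and $J+p-i'$ are matched by induction. So $J+p$ is matched, and then so is $J$. It follows that all five element sets are matched as well.

\medskip
\noindent\textbf{Step 3: The vectors in \eqref{tangent} are dependent.}
Fix $I$ again. By \eqref{rows} and Step 2, for each $a\in I$ there is a projective isomorphism which sends $[s_b]$ to $\tau_b$ for all $b\in J$ and sends $[\sigma_a]$ to $\tau_a$. It is determined by its values at the four points $[s_b]$, so it does not depend on $a$. By \eqref{columns} and Step 2, there is also a projective isomorphism which sends $[r_a]$ to $\tau_a$ for all $a\in I$. So after a linear change of coordinates in each factor of $\RR^2\otimes\RR^2$,
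\[
[r_a]=[\sigma_a]=\tau_a\qquad\text{for all }a\in I .
\]
The four tensors $r_a\otimes\sigma_a$ are then symmetric. The symmetric tensors form a space of dimension three, so these four are dependent. By \eqref{tangent} there are scalars $c_a$, not all zero, and a scalar $c$ such that
\[
u_I\circ\Big(c\,u_I+\sum_{a\in I}c_at_a\Big)=0 .
\]
The vector in parentheses is nonzero, so $u_I$ has a zero coordinate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{five}]
Suppose $\Phi$ does weak phase retrieval, and let $|S|=3$. Each of the five vectors $u_{S+c}$, $c\notin S$, has a zero coordinate by Lemma \ref{haszero}. Any two of them span $E_S$, so by Lemma \ref{coordinate} no two vanish in the same coordinate. There are five coordinates, so exactly one of these vectors vanishes in the first coordinate. That is, for each three element set $S$ there is exactly one $c\notin S$ with $e_1\in\spn\{\phi_i\}_{i\in S+c}$.

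By Lemma \ref{coordinate}, the space $\RR^5/\spn\{e_1,\phi_8\}$ has dimension three. Let $\psi_1,\dots,\psi_7$ be the images of $\phi_1,\dots,\phi_7$ in it. A triple $\psi_i,\psi_j,\psi_k$ is dependent exactly when $e_1\in\spn\{\phi_i,\phi_j,\phi_k,\phi_8\}$. Taking $S=\{i,j,8\}$, we see that each pair lies in exactly one dependent triple. So the $[\psi_i]$ are seven distinct points of the real projective plane whose collinear triples form a Steiner triple system, that is, the Fano plane.

This is impossible over $\RR$. The four points off one line of the Fano plane have no three collinear, so they can be taken to be $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,1,1)$. The three points on that line are then their diagonal points $(1,1,0)$, $(1,0,1)$, $(0,1,1)$, and these are linearly independent.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Weak Phase Retrieval by Projections}

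Theorem \ref{main} shows that for $n\ge4$ one cannot do weak phase retrieval with $2n-2$ subspaces of arbitrarily prescribed dimensions, since lines fail. We now show that it is enough to allow planes.

\begin{theorem}\label{upper}
For every $n\ge2$ there are $2n-2$ proper subspaces of $\RR^n$, each of dimension one or two, which do weak phase retrieval.
\end{theorem}

Polynomial multiplication is a classical source of quadratic measurements; see \cite{WX}. Frick \cite[Lemma 4.1]{Fr} obtained positive definite forms doing phase retrieval in even dimensions by leaving one real coefficient of a product of complex polynomials free. We also force a product to be a multiple of one fixed polynomial. The additional work is to do this with orthogonal projections.

\begin{proof}
For $n=2,3$ use Theorem \ref{main}. Let $n\ge4$, and let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. Put
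\[
p(t)=1+t^2,\qquad q(t)=4t,\qquad\rho=q/p .
\]

\medskip
\noindent\textbf{Step 1: A family of subspaces.}
The polynomials $t^jp$ and $t^jq$, $0\le j\le n-3$, span $\mathcal P_{n-1}$. Indeed, the $t^jq$ give $t,\dots,t^{n-2}$, and since $n\ge4$, the polynomials $p$ and $t^{n-3}p$ then give $1$ and $t^{n-1}$. So the $n\times n$ coefficient matrix $B$ of
\[
\big(p(a)p(b)+q(a)q(b)\big)(1+ab)^{n-3}
=\sum_{j=0}^{n-3}\binom{n-3}{j}(ab)^j\big(p(a)p(b)+q(a)q(b)\big)
\]
is positive definite. Let $\gamma(t)=B^{1/2}(1,t,\dots,t^{n-1})^T$, so that the displayed polynomial equals $\langle\gamma(a),\gamma(b)\rangle$. The map $x\mapsto\hat x$, where $\hat x(t)=\langle x,\gamma(t)\rangle$, is an isomorphism of $\RR^n$ onto $\mathcal P_{n-1}$. Also,
\[
\kappa(t):=\|\gamma(t)\|^2=p(t)^{n-1}\big(1+\rho(t)^2\big),\qquad\kappa(0)=1 .
\]

Let $\Gamma=\{(a,b)\in\RR^2:\rho(a)\rho(b)=-1\}$. For $(a,b)\in\Gamma$ the vectors $\gamma(a)$ and $\gamma(b)$ are orthogonal. Let $P_{ab}$ be the projection onto their span, and let $P_0$ be the projection onto $\RR\gamma(0)$. Then
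\begin{equation}\label{functionals}
\langle P_{ab}u,v\rangle=\Lambda_{ab}(\hat u\hat v),\qquad\langle P_0u,v\rangle=\Lambda_0(\hat u\hat v),
\end{equation}
where the functionals $\Lambda_{ab}$ and $\Lambda_0$ on $\mathcal P_{2n-2}$ are
\[
\Lambda_{ab}(h)=\frac{h(a)}{\kappa(a)}+\frac{h(b)}{\kappa(b)},\qquad\Lambda_0(h)=h(0).
\]

\medskip
\noindent\textbf{Step 2: The common kernel of these functionals is $\RR\,qp^{n-2}$.}
Let $h$ lie in the common kernel. The range of $\rho$ is $[-2,2]$. So for each $r\in(\frac12,2)$ there is $(a,b)\in\Gamma$ with $\rho(a)=r$. Since $\rho(1/a)=\rho(a)$, also $(1/a,b)\in\Gamma$. Hence $h/\kappa$ takes the same value at $a$ and $1/a$ for infinitely many $a$. As $\kappa(t)=t^{2n-2}\kappa(1/t)$, it follows that $h(t)=t^{2n-2}h(1/t)$.

The polynomials in $\mathcal P_{2n-2}$ with this symmetry form a space of dimension $n$. The polynomials $q^jp^{n-1-j}$, $0\le j\le n-1$, lie in this space and vanish to different orders at $0$, so they form a basis of it. Thus $h=p^{n-1}g(\rho)$ for some $g(r)=\sum_{j=0}^{n-1}c_jr^j$. For any $h$ of this form and any $(a,b)\in\Gamma$ with $\rho(a)=r$,
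\[
\Lambda_{ab}(h)=\frac{g(r)+r^2g(-1/r)}{1+r^2},\qquad\Lambda_0(h)=c_0 .
\]
The numerator is a Laurent polynomial in $r$. It vanishes on $(\frac12,2)$ exactly when $c_0+c_2=0$ and $c_j=0$ for all $j\ge3$, and in that case it vanishes identically. So $h$ lies in the common kernel if and only if $g(r)=c_1r$, that is, $h=c_1qp^{n-2}$.

\medskip
\noindent\textbf{Step 3: Choosing the projections and the coordinates.}
Since $\dim\mathcal P_{2n-2}=2n-1$, our functionals span a space of dimension $2n-2$. Choose a basis from among them, and let $P_1,\dots,P_{2n-2}$ be the corresponding projections.

Let $u,v$ be unit vectors with $\langle P_iu,v\rangle=0$ for all $i\in[2n-2]$. By \eqref{functionals} and Step 2, $\hat u\hat v$ is a nonzero multiple of $tp^{n-2}$. Since $p$ is irreducible over $\RR$, one factor is a scalar multiple of $p^j$ and the other is a scalar multiple of $tp^{n-2-j}$, for some $j$. Both have degree at most $n-1$, so $n-2\le2j\le n-1$. This determines $j$. Hence, up to order and signs, $(u,v)$ is one fixed pair $(u_0,v_0)$ of independent unit vectors.

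The vectors $u_0+v_0$ and $u_0-v_0$ are orthogonal. Choose an orthogonal matrix $O$ which sends them into $\RR e_1$ and $\RR e_2$, respectively. Then
\[
(Ou_0)^2-(Ov_0)^2=O(u_0+v_0)\circ O(u_0-v_0)=0 .
\]
By Lemma \ref{criterion}, the projections $\{OP_iO^T\}_{i=1}^{2n-2}$ do weak phase retrieval.
\end{proof}

The number $2n-2$ is best possible in infinitely many dimensions.

\begin{theorem}\label{lower}
Let $n=2^k+1$ with $k\ge0$. If projections $\{P_i\}_{i=1}^m$, of any ranks, do weak phase retrieval in $\RR^n$, then $m\ge2n-2$.
\end{theorem}

We use the odd degree method of \cite{CEHV}, which was applied to projections in \cite{Ed,Xu}. There it produces one pair of signals with equal measurements. Weak phase retrieval tolerates such pairs, so we produce a whole curve of them.

Call an irreducible subvariety of complex projective space \emph{odd} if it is invariant under complex conjugation and has odd degree. An odd variety of dimension zero is a real point. The following fact is standard.

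\begin{lemma}\label{odd}
Let $Y$ be an odd variety of dimension $e\ge1$, and let $H$ be a hyperplane defined over $\RR$ which does not contain $Y$. Then $Y\cap H$ contains an odd variety of dimension $e-1$. Consequently, an odd curve has infinitely many real points, and it has a real point on every hyperplane defined over $\RR$.
\end{lemma}

\begin{proof}
The components $Y_j$ of $Y\cap H$ have dimension $e-1$. By B\'ezout's theorem \cite[Theorem I.7.7]{Ha}, $\deg Y=\sum_j\mu_j\deg Y_j$, where the $\mu_j$ are the intersection multiplicities. Conjugation permutes the $Y_j$ and preserves their degrees and multiplicities. Since the sum is odd, some component of odd degree is fixed by conjugation.

Now let $Y$ be a curve. For any nonempty finite subset of $Y$ there is a real hyperplane which misses it, and so $Y$ has a real point outside this subset. Finally, a real hyperplane either contains $Y$ or meets $Y$ in a real point, by the first part.
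\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $X$ be the variety of matrices of rank at most two in the projective space of complex symmetric $n\times n$ matrices. It is the image of $\PP^{n-1}\times\PP^{n-1}$ under the morphism $(u,v)\mapsto uv^T+vu^T$, which is given by bilinear forms and is generically two to one. So $X$ is irreducible, of dimension $2n-2$ and degree $\frac12\binom{2n-2}{n-1}$. By Legendre's formula, the exponent of $2$ in $\binom{2d}{d}$ is the number of ones in the binary expansion of $d$. Since $n-1=2^k$, the variety $X$ is odd.

Suppose $m\le2n-3$. We impose the equations $\tr(P_iM)=0$ one at a time, using Lemma \ref{odd} whenever the equation does not already hold. This gives an odd variety of dimension at least one. Cutting it with further real hyperplanes if necessary, we obtain an odd curve $Y\subset X$ on which $\tr(P_iM)=0$ for all $i$.

Let $M$ be a real matrix representing a point of $Y$. We claim that $M$ is not semidefinite. If it were, a unit vector $z$ in its range would satisfy $P_iz=0$ for all $i$. Lemma \ref{criterion} would then give $z^2=v^2$ for every unit vector $v$, which is false. So $M=xx^T-yy^T$ with $x,y$ nonzero and orthogonal, and $\|P_ix\|=\|P_iy\|$ for all $i$. The coordinates of $x\circ y$ are all nonnegative or all nonpositive, and they sum to zero. Hence $x$ and $y$ have disjoint supports.

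For $A\subset[n]$, let $Z_A$ be the set of symmetric matrices which are block diagonal with respect to $A$ and $A^c$, with both blocks of rank at most one. These finitely many sets are Zariski closed, and we have shown that they cover the real points of $Y$. By Lemma \ref{odd}, some $Z_A$ contains infinitely many points of the irreducible curve $Y$. So $Y\subset Z_A$.

By Lemma \ref{odd} again, $Y$ has a real point $M$ with $\sum_{j\in A}M(j,j)=0$. The block of $M$ indexed by $A$ is real symmetric, has rank at most one and has trace zero, so it is zero. Then $M$ has rank one and is semidefinite, a contradiction.
\end{proof}

\begin{corollary}
If $n=2^k+1$, the least number of subspaces doing weak phase retrieval in $\RR^n$ is exactly $2n-2$.
\end{corollary}

In these dimensions the least number of subspaces doing phase retrieval is $2n-1$ \cite[Theorems 1.4 and 1.6]{Ed}. So for $n=5,9,17,\dots$, weak phase retrieval saves exactly one projection, although by Corollary \ref{minimal} it saves no vectors.

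\section{Open Problems}

Theorem \ref{lower} depends on the parity of the degree of $X$, and it gives nothing in other dimensions.

\begin{problem}
Find the least number of subspaces doing weak phase retrieval in $\RR^n$ when $n-1$ is not a power of two.
\end{problem}

The frames of Example \ref{extra} can be split into two nonspanning sets in exactly one way.

\begin{problem}
Among the weak phase retrievable frames of $2n-1$ vectors in $\RR^n$, what is the largest number of such splittings?
\end{problem}

\end{document}
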